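# Contextual Bandits Requiring Monotone Arm Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dose escalation and markup pricing lead to bandit problems in which the arm can never decrease. Chen (2021) showed that the optimal regret is $\tilde\Theta(T^{3/4})$ for Lipschitz quasiconcave rewards, and asked how the requirement can be combined with contexts such as patient characteristics. We answer this question for contexts in $[0,1]^d$. We require each arm to be at least every earlier arm, less an allowance proportional to the distance between the two contexts. If the optimal rule meets this requirement with slack, the minimax regret is $\tilde\Theta(T^{(d+2)/(d+3)})$ for every $d\ge1$. Thus the first covariate leaves the exponent $3/4$ unchanged. Without the requirement, the same class has minimax regret $\tilde\Theta(T^{(d+1)/(d+2)})$, so monotonicity costs exactly one dimension. The algorithm escalates along a randomized space-filling order of the context–arm space. The lower bound comes from the difficulty of certifying that a small escalation harms almost nobody.

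## 1 Introduction

A learner that can only raise its action pays for each overshoot until the end of the horizon. Chen [3] and Jia, Li and Ravi [7] determined the cost of this irreversibility when all individuals are alike. In the applications behind their model, however, individuals differ.

**Clinical trials.** The best dose depends on weight, age and biomarkers. A single increasing dose sequence cannot be personalized. On the other hand, requiring escalation only among identical patients means nothing when covariates are continuous. Chen [3, Section 6] leaves the contextual problem open and asks for a framework to study it.

**Dynamic pricing.** A firm with personalized prices may promise early buyers that no comparable customer will later get a much better deal. Each quote then restricts future quotes to a whole neighborhood of customers.

Both examples suggest requiring
$$X_t\ge X_s-L\|C_t-C_s\|\qquad\text{for all }s<t,$$
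where $C_t$ is the context, $X_t$ is the arm and $L$ is a fixed allowance. This is the *fairness in hindsight* condition of Gupta and Kamble [6]. It can be checked from the record of decisions, and it reduces to Chen's requirement when all contexts coincide.

**Main results.** We consider Lipschitz rewards that are quasiconcave in the arm and have an $\ell$-Lipschitz optimal rule, with $\ell<L$. A direct extension of the algorithm in [3] has regret $\tilde O(T^{(d+3)/(d+4)})$. This is not optimal.

**Result.** *For every $d\ge1$, a policy satisfying the requirement achieves regret $O\big(T^{(d+2)/(d+3)}(\log T)^{1/(d+3)}\big)$.*

The improvement comes from escalating different contexts at different times. The policy makes only a bounded number of measurements of the highest precision in each phase. It protects the moves between them with a hierarchy of cheaper measurements.

**Result.** *Every policy satisfying the requirement has worst-case regret $\Omega\big(T^{(d+2)/(d+3)}/(\log T)^{5/2}\big)$.*

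In the lower bound of [3], the learner must pause at many possible peaks. Our instances have a single critical step at a known place. The learner can quickly see that this step helps on average. It takes much longer to rule out that the step harms a scattered minority.

Running our algorithm alternately upward and downward gives the unconstrained rate as a by-product.

**Result.** *Without the requirement, the minimax regret of the same class is $\tilde\Theta(T^{(d+1)/(d+2)})$.*

**Related literature.** Monotone arm sequences without contexts are studied in [3, 7] for nonparametric rewards and in [8] for parametric demand. Gupta and Kamble [6] introduced our requirement as a one-sided version of individual fairness [4]. They analyze finitely many contexts and finitely many candidate models. Salem, Gupta and Kamble [13] obtain regret $\tilde O(\sqrt T)$ for finitely many groups with smooth convex costs satisfying the Polyak–Łojasiewicz (PL) inequality. Both papers allow the constraint to bind at the optimum, which we do not. Neither covers continuous contexts with nonparametric quasiconcave rewards.

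Without monotonicity, Slivkins [14] obtains the exponent $(d+2)/(d+3)$ for all Lipschitz rewards. That lower bound concerns a larger class, and Corollary 4 shows that it fails for ours. The exponent $(d+1)/(d+2)$ is known for two arms [12] and under strong concavity [11]; see also [1].

| Paper | Contexts | Rewards | Monotone | Regret, up to logarithms |
|---|---|---|---|---|
| [3, 7] | none | Lipschitz, quasiconcave | yes | $T^{3/4}$ |
| [13] | finite | smooth, concave, PL | yes | $T^{1/2}$ |
| [14] | $[0,1]^d$ | Lipschitz | no | $T^{(d+2)/(d+3)}$ |
| Corollary 4 | $[0,1]^d$ | Assumptions 1–4 | no | $T^{(d+1)/(d+2)}$ |
| Theorems 2 and 3 | $[0,1]^d$ | Assumptions 1–4 | yes | $T^{(d+2)/(d+3)}$ |

Our order of escalation resembles the Z-order curve and the recursive traversal of space-time in cache-oblivious stencil computation [5]. The moment-matching method in our lower bound comes from nonparametric estimation and positivity testing [2, 9, 10].

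**Notations.** We write $\|\cdot\|$ for the maximum norm, $c_1$ for the first coordinate of $c$, and $y_+=\max\{y,0\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d,L,\ell,p_{\min},p_{\max}$, except in Proposition 1(c).

## 2 Problem Setup

Fix $d\ge1$ and a known horizon $T\ge3$. The contexts $C_1,C_2,\dots$ are i.i.d. on $[0,1]^d$, with a density between known constants $0<p_{\min}\le1\le p_{\max}$. In period $t$, the decision maker sees $C_t$ and chooses $X_t\in[0,1]$, using the history and possibly internal randomness. She then observes a reward $Z_t$. Given $(C_t,X_t)$, the reward is independent of the past and has mean $f(C_t,X_t)$, where $f:[0,1]^d\times[0,1]\to[0,1]$ is unknown.

**Assumption 1.** For all $c,c',x,x'$, we have $|f(c,x)-f(c',x')|\le\|c-c'\|+|x-x'|$.

**Assumption 2.** Given $(C_t,X_t)$, the noise $Z_t-f(C_t,X_t)$ is $1$-subgaussian.

The regret of a policy $\pi$ is
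$$R_{f,\pi}(T)=\sum_{t=1}^T\mathrm E\Big[\max_x f(C_t,x)-f(C_t,X_t)\Big].$$
We write $R_\pi(T)$ for its supremum over all instances satisfying the assumptions in force. Fix $L>0$.

**Requirement 1 (Escalation among similar contexts).** Almost surely, $X_t\ge X_s-L\|C_t-C_s\|$ for all $s<t$.

Learning under this requirement needs further structure.

**Assumption 3.** For each $c$, the function $f(c,\cdot)$ is quasiconcave.

**Assumption 4.** For a known $\ell>0$, there is an $\ell$-Lipschitz function $x^*$ with $x^*(c)\in\arg\max_x f(c,x)$ for all $c$.

Hence $f(c,\cdot)$ is nondecreasing up to $x^*(c)$ and nondecreasing afterwards. Plateaus are allowed, and maximizers need not be unique. The next proposition explains the role of these conditions. Part (b) adapts [3, Proposition 1].

**Proposition 1.** *Let $\pi$ satisfy Requirement 1.*

*(a) If $\ell>L$, then $R_\pi(T)=\Omega(T)$ under Assumptions 1–4.*

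*(b) If Assumption 3 is dropped, then $R_\pi(T)=\Omega(T)$.*

*(c) If $\pi$ does not depend on $T$, then its regret grows linearly on some fixed instance satisfying Assumptions 1–4.*

From now on, $0<\ell<L$.

## 3 The Algorithm and the Regret Analysis

A *rule* is an $L$-Lipschitz map $u:[0,1]^d\to[0,1]$. Our algorithm plays $X_t=u_t(C_t)$ for rules $u_1\le u_2\le\cdots$, with $u_t$ chosen before $C_t$ is seen. Requirement 1 follows, because $X_t\ge u_s(C_t)\ge X_s-L\|C_t-C_s\|$.

To *measure* a rule $u$ at precision $\gamma\in(0,2]$, we use it for
$$n(\gamma)=\big\lceil 128(4+2L)^d\,p_{\min}^{-1}\,\gamma^{-(d+2)}\log T\big\rceil$$
periods. We split $[0,1]^d$ into $\lceil2(1+L)/\gamma\rceil^d$ equal cubes and estimate $f(c,u(c))$ by the average reward in the cube of $c$ (zero if the cube is empty).

The direct extension of [3] raises the rule in steps of $\varepsilon$ and measures it at precision $\varepsilon$ after each step. This takes about $\varepsilon^{-(d+3)}$ periods (Appendix A.5). We aim for the same overshoot loss at an exploration cost of about $\varepsilon^{-(d+2)}$, the cost of a single such measurement.

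**Phases.** The algorithm keeps an $\ell$-Lipschitz upper bound $U$ for $x^*$. In phase $j=0,1,\dots$, the rule satisfies $u\ge U-\delta$, where $\delta=\delta_j=(3/4)^j$. Set
$$r=\frac{\delta}{L-\ell},\qquad N=\Big\lceil\frac{8L}{\delta}\Big\rceil,\qquad q=\Big\lceil\frac{16L+2}{L-\ell}\Big\rceil+1.$$
Each *center* $z\in\{0,1/N,\dots,1\}^d$ has a height, a cone and a box:
$$h_z=U(z)-\delta/2,\qquad \Lambda_z(c)=h_z-L\|c-z\|,\qquad B_z=\{c\in[0,1]^d:\|c-z\|\le r\}.$$
The task of $z$ is either to raise the rule to at least $\Lambda_z$, or to stop with an *alarm* certifying $x^*(z)\le h_z$.

We divide the centers into at most $q^d$ classes according to $Nz$ modulo $q$. Since $q/N>2r$, the boxes in one class are disjoint, and its centers can work simultaneously.

**Coordinates for one center.** Let $u^0$ be the rule when the class of $z$ starts. Define $\phi_z(c,x)=(a,b)$ by
$$a=1+\frac{x-h_z+L(c_1-z_1)}{2Lr},\qquad b=1+\frac{x-h_z-L(c_1-z_1)}{2Lr}.$$
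A *staircase* is a finite union of sets $(0,\alpha]\times(0,\beta]\subseteq(0,1]^2$. A staircase $D$ defines the rule
$$u_z^D(c)=\max\Big\{u^0(c),\ \max_{(\alpha,\beta)\in D}\min\big\{\Lambda_z(c),\ W_{\alpha,\beta}(c)\big\}\Big\},\tag{1}$$
where
$$W_{\alpha,\beta}(c)=h_z+\min\big\{2Lr(\alpha-1)-L(c_1-z_1),\ 2Lr(\beta-1)+L(c_1-z_1)\big\}.$$
In words, we fill the part of the cone that $\phi_z$ maps into $D$. The rule $u_z^D$ is $L$-Lipschitz and increases with $D$. It equals $u^0$ for $D=\emptyset$ and $\max\{u^0,\Lambda_z\}$ for $D=(0,1]^2$.

**The filling order.** Given $\varepsilon\in(0,1]$, let $\gamma_k=2^{3k/4}\varepsilon$, and let $K$ be the least $k\ge1$ with $\gamma_k\ge1$. For each $k=1,\dots,K$, independently draw one uniform *cut* from each of the $2^k$ dyadic intervals of length $2^{-k}$.

The cuts of levels $1,\dots,k$ almost surely divide $(0,1]$ into $2^{k+1}-1$ left-open intervals, each of length at most $2^{1-k}$. A product of two such intervals is a *level-$k$ rectangle*. The only level-$0$ rectangle is $(0,1]^2$. The rectangles form a tree under inclusion. We order them depth first, listing siblings lexicographically.

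This order has the following property.

> **(O)** If $p\le p'$ coordinatewise, and $p,p'$ lie in different level-$k$ rectangles, then the rectangle of $p$ comes first.

Indeed, at the first level that separates the two points, their rectangles are siblings, and both indices of the first are at most those of the second. By (O), the union of any initial segment of level-$k$ rectangles is a staircase.

> **Algorithm 1: Escalation with contexts**
>
> Input: precisions $\varepsilon_0,\varepsilon_1,\ldots\in(0,1]$ and a starting rule $u$, by default $u\equiv0$.
>
> Set $U\equiv1$. For $j=0,1,\dots$, until the horizon ends:
>
> 1. For each class of centers in turn, run Algorithm 2 with $\varepsilon=\varepsilon_j$.
> 2. Replace $U$ by the minimum of $U$ and the functions $h_z+\ell\|\cdot-z\|$ over all alarmed centers $z$.

> **Algorithm 2: A sweep of one class**
>
> 1. Set $u^0=u$ and draw fresh cuts, shared by the class. Make each center $z$ of the class active, with $D_z=\emptyset$.
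> 2. Measure $u$ once at each precision $\gamma_1,\dots,\gamma_K$.
> 3. For each level-$K$ rectangle in order:
>    - Add it to $D_z$ for every active $z$, and set $u=\max_z u_z^{D_z}$, the maximum being over the whole class.
>    - For every $k\in\{1,\dots,K\}$ such that the traversal has just completed a level-$k$ rectangle, measure $u$ at precision $\gamma_k$.
>    - After each such measurement, alarm and deactivate $z$ if, at some $c\in B_z$, the new estimate is more than $2\gamma_k$ below an earlier precision-$\gamma_k$ estimate from this sweep.

A sweep runs to its end even if all its centers are alarmed, so its length is deterministic.

**Theorem 2 (Upper Bound).** *Let $\varepsilon_j=(\log T/T)^{1/(d+3)}\,\delta_j^{1/(2d+4)}$. Algorithm 1 satisfies Requirement 1, and under Assumptions 1–4,*
$$R_\pi(T)=O\Big(T^{\frac{d+2}{d+3}}(\log T)^{\frac1{d+3}}\Big).$$

The proof balances two series. There are about $4^k$ rectangles at level $k$, so a sweep lasts about $\sum_k4^k\gamma_k^{-(d+2)}\log T$ periods. Between two measurements at precision $\gamma_k$, the rule changes on only an $O(2^{-k})$ fraction of the box. This suggests an overshoot loss of about $\sum_k2^{-k}\gamma_k$. For $d\ge1$, both series are dominated by their first terms.

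One difficulty remains. A context can pass over its peak between two precise measurements, in which case its loss is invisible to them. The random cuts deal with this. Whenever $\phi_z(c,x^*(c))$ lies on a vertical cut of level $k$, some measurement at precision $\gamma_k$ uses exactly the arm $x^*(c)$ at $c$. Because $\ell<L$, every sizable set of contexts is likely to contain such a $c$. Thus most peaks may go unobserved, yet a sizable set of overshoots still triggers an alarm.

## 4 Lower Bound for the Regret

**Theorem 3 (Lower Bound).** *Under Assumptions 1–4, for all sufficiently large $T$, every policy satisfying Requirement 1 has*
$$R_\pi(T)=\Omega\Big(T^{\frac{d+2}{d+3}}(\log T)^{-5/2}\Big).$$
*This holds even with uniform contexts and standard Gaussian noise.*

The construction splits the contexts into cells of side proportional to $\eta$. Near the middle of cell $i$, raising the arm from $0$ to $\eta$ changes the reward by $\eta\theta_i$. The reward is then flat up to $1/2$. We compare two environments.

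- In the first, all $\theta_i$ are nonnegative, and a large gain lies beyond $1/2$.
- In the second, a minority of the $\theta_i$ are negative, and nothing is gained beyond $1/2$.

A single pull beyond $1/2$ forces a constant fraction of all future contexts past $\eta$. In the second environment this costs about $\eta T$, up to logarithms.

A policy may instead try to identify the environment before making such a pull. We choose the two distributions of $\theta_i$ to share about $\log T$ moments. Pooling the cells is then of little use, and the policy needs about $\eta^{-2}$ observations in each of about $\eta^{-d}$ cells. In the first environment this costs about $\eta^{-(d+2)}$. Balancing the two costs gives the theorem.

## 5 The Cost of the Requirement

To isolate the effect of monotonicity, we remove Requirement 1 and keep the class unchanged.

**Corollary 4.** *Without Requirement 1, the minimax regret under Assumptions 1–4 is $\Omega(T^{(d+1)/(d+2)})$ and $O(T^{(d+1)/(d+2)}\log^3T)$. The upper bound is attained by a policy consisting of $O(\log T)$ monotone passes, alternately upward and downward.*

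Up to logarithms, the monotone problem with $d$ covariates is therefore exactly as hard as the unconstrained problem with $d+1$ covariates.

## 6 Conclusion

We determined the optimal regret exponent for escalation among similar individuals in every dimension. With one covariate, personalization is possible at the exponent $3/4$ that is already unavoidable for a homogeneous population. Relative to unconstrained learning, the requirement has a polynomial cost in every dimension.

Several questions remain. The bounds differ by logarithmic factors. We have not optimized the constants, which deteriorate as $\ell$ approaches $L$. At the boundary $\ell=L$, Theorem 3 and Appendix A.5 only place the exponent between $(d+2)/(d+3)$ and $(d+3)/(d+4)$. Finally, as in [3], toxicity motivates the requirement but is not modeled as a separate outcome.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

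Let $\mathcal E$ be the event that every measurement completed by time $T$ is accurate to its stated precision at every context.

**Lemma 5.** $\mathsf P(\mathcal E^c)\le1/T$.

*Proof.* Condition on the history before a measurement with $n(\gamma)\le T$. The map $c\mapsto f(c,u(c))$ is $(1+L)$-Lipschitz, so it varies by at most $\gamma/2$ on each cube.

There are at most $((4+2L)/\gamma)^d$ cubes, so each receives at least $128\gamma^{-2}\log T$ contexts in expectation. In particular, there are at most $T$ cubes. By the Chernoff bound and $\gamma\le2$, a given cube receives fewer than $64\gamma^{-2}\log T$ contexts with probability at most $T^{-4}$. If it receives at least this many, its average noise exceeds $\gamma/2$ in absolute value with conditional probability at most $2T^{-8}$.

The measurement therefore fails with probability at most $T^{-2}$. At most $T$ measurements are completed. ∎

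**Lemma 6.** *Throughout phase $j$, the function $U$ is $\ell$-Lipschitz, $U\le1$, and $u\ge U-\delta_j$. The functions played are nondecreasing in time and are rules. During a sweep, $u=u_z^{D_z}$ on $B_z$. On $\mathcal E$, we also have $x^*\le U$.*

*Proof.* We use induction on $j$. The claims about $U$ hold at the start. Suppose they hold at the start of phase $j$. By (1) and $\Lambda_z\le1$, the sweeps produce nondecreasing rules. Moreover,
$$\Lambda_z(c)\le U(c)-\delta/2-(L-\ell)\|c-z\|,$$
which is less than $u^0(c)$ outside $B_z$. Thus $z$ changes the rule only in $B_z$. Since the boxes of a class are disjoint, $u=u_z^{D_z}$ on $B_z$.

Fix $c$ and choose a center $z$ with $\|c-z\|\le\delta/(8L)$. If $z$ is not alarmed, then at the end of the phase
$$u(c)\ge\Lambda_z(c)\ge U(c)-\delta/2-(L+\ell)\|c-z\|\ge U(c)-3\delta/4.$$
If $z$ is alarmed, the updated upper bound at $c$ is at most
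$$h_z+\ell\|c-z\|\le U(c)-\delta/2+2\ell\|c-z\|\le U(c)-\delta/4\le u(c)+3\delta/4.$$
In both cases the gap after the update is at most $\delta_{j+1}$. The updated $U$ is a minimum of $\ell$-Lipschitz functions.

Finally, suppose $\mathcal E$ holds and $z$ is alarmed because of $c\in B_z$. Then two rules of the sweep assign arms $x<x'$ to $c$, with $f(c,x')<f(c,x)$. Quasiconcavity gives $x^*(c)<x'$. Since $x'>u^0(c)$, we have $x'\le\Lambda_z(c)$. Hence
$$x^*(z)\le x^*(c)+\ell\|c-z\|\le h_z-(L-\ell)\|c-z\|\le h_z.$$
The update therefore preserves $x^*\le U$. ∎

In particular, Requirement 1 holds whether or not $\mathcal E$ occurs.

A sweep makes at most $4^{k+1}$ measurements at precision $\gamma_k$. Since $3(d+2)/4>2$, the length of phase $j$ is
$$O\Big(\varepsilon_j^{-(d+2)}\log T\sum_{k\ge1}2^{k(2-3(d+2)/4)}\Big)=O\big(\varepsilon_j^{-(d+2)}\log T\big).\tag{2}$$

Define the overshoot loss by
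$$g(c,x)=f(c,x^*(c))-f\big(c,\max\{x,x^*(c)\}\big),\qquad G(u)=\int_{[0,1]^d}g(c,u(c))\,dc.$$
The function $g$ is continuous and takes values in $[0,1]$. It is nondecreasing and $1$-Lipschitz in $x$. The next lemma is the main step.

**Lemma 7.** *Let $I_j$ be the increase of $G(u)$ during the part of phase $j$ that lies within the horizon. Then $\mathrm E[\mathbb 1_{\mathcal E}I_j]=O(\varepsilon_j)$.*

*Proof.* Fix a center $z$ and condition on the history before its sweep. We drop the subscript $z$ and write $\varepsilon=\varepsilon_j$. For $S\subseteq B$, let $\nu(S)=\mathrm{vol}(S)/(2r)^d$, so that $\nu(B)\le1$. For a staircase $D$, put
$$\Delta_D(c)=g(c,u^D(c))-g(c,u^0(c))\in[0,1].$$
This function vanishes outside $B$.

*Step 1: coordinates.* Suppose $u^0(c)<x\le\Lambda(c)$, so that $c\in B$. Then
$$-\delta/2-\ell r\le x-h\le-L|c_1-z_1|.$$
Since $\delta/2+(L+\ell)r<2Lr$, we get $\phi(c,x)\in(0,1]^2$. For such $(c,x)$, definition (1) gives
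$$x\le u^D(c)\iff\phi(c,x)\in D.\tag{3}$$

Let $\mathcal D_{k-1}$ be the family of unions of initial segments of level-$(k-1)$ rectangles, including $\emptyset$. It has at most $4^k$ members and depends only on cuts of levels below $k$. For $D\in\mathcal D_{k-1}$, let
$$S_k(D)=\{c:\Delta_D(c)>4\gamma_k\ \text{ and }\ x^*(c)>u^0(c)\}.$$
Every $c\in S_k(D)$ satisfies $u^0(c)<x^*(c)<u^D(c)\le\Lambda(c)$.

Write $a^*(c)$ for the first coordinate of $\phi(c,x^*(c))$. Call $D$ *exposed* if $a^*(S_k(D))$ contains a cut drawn at level $k$. Define
$$V_k=\max\{\nu(S_k(D)):D\in\mathcal D_{k-1}\text{ is not exposed}\}.$$
The empty staircase is never exposed, so $V_k$ is well defined.

*Step 2: large sets are exposed.* Condition also on the cuts of levels below $k$, and fix $D\in\mathcal D_{k-1}$. Write $S=S_k(D)$ and $\kappa=1-\ell/L$.

By Fubini's theorem, some line parallel to the first axis meets $S$ in length at least $2r\,\nu(S)$. Along this line, $a^*$ increases at rate at least $(L-\ell)/(2Lr)$. Hence $a^*(S)\subseteq(0,1]$ has measure at least $\kappa\nu(S)$.

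Let $s_1,\dots,s_{2^k}$ be the measures of its intersections with the dyadic intervals of length $2^{-k}$. All level-$k$ cuts miss $a^*(S)$ with probability
$$\prod_i(1-2^ks_i)\le\exp\big(-2^k\kappa\,\nu(S)\big).$$
A union bound over $\mathcal D_{k-1}$ gives $\mathsf P(V_k>v)\le\min\{1,4^ke^{-2^k\kappa v}\}$. Integrating over $v$,
$$\mathrm E V_k\le\frac{k\log4+1}{\kappa\,2^k}.\tag{4}$$

*Step 3: exposure triggers an alarm.* Suppose $\mathcal E$ holds, the center reaches a nonempty $D\in\mathcal D_{k-1}$, and it is still active after the precision-$\gamma_k$ measurement at $D$. We claim that
$$\nu\{\Delta_D>4\gamma_k\}\le V_k.\tag{5}$$
This is also true, trivially, for $D=\emptyset$.

Take $c$ with $\Delta_D(c)>4\gamma_k$, and set $y=\max\{u^0(c),x^*(c)\}$. Then
$$f(c,y)-f(c,u^D(c))=\Delta_D(c)>4\gamma_k.$$
No earlier precision-$\gamma_k$ measurement of this sweep can have used a rule with value $y$ at $c$. Otherwise the estimate at $c$ would have fallen by more than $2\gamma_k$, causing an alarm.

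The initial measurement used $u^0$. It follows that $y=x^*(c)>u^0(c)$, and so $\{\Delta_D>4\gamma_k\}=S_k(D)$.

It remains to show that $D$ is not exposed. Suppose that $a^*(c)$ is a level-$k$ cut for some $c\in S_k(D)$. By (3), the point $p=\phi(c,x^*(c))$ lies in $D$. It lies on the right edge of its level-$k$ rectangle $Q\subseteq D$. Let $D'\subseteq D$ be the staircase at the moment $Q$ was completed.

Then $p\in D'$. For $s>0$, any point $p+(s,s)$ of the square lies outside $Q$, and by (O) it belongs to a later rectangle. So (3) gives $u^{D'}(c)=x^*(c)$. In particular $D'\ne D$, and the precision-$\gamma_k$ measurement at $D'$ was an earlier one with value $x^*(c)$ at $c$. We have just excluded this. Thus $D$ is not exposed, and (5) follows.

*Step 4: the final staircase.* Let $D$ be the center's staircase when the sweep or the horizon ends. Assume $D\ne\emptyset$, since otherwise $\Delta_D=0$.

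Fix $k\in\{1,\dots,K\}$. Let $Q$ be the level-$(k-1)$ rectangle containing the last rectangle added to $D$. Let $D^-\in\mathcal D_{k-1}$ be the union of the level-$(k-1)$ rectangles before $Q$. The center moved beyond $D^-$, so (5) applies to $D^-$ on $\mathcal E$.

If $u^D(c)>u^{D^-}(c)$, then (3) gives $\phi(c,u^D(c))\in D\setminus D^-\subseteq Q$. The sides of $Q$ have length at most $2^{2-k}$, and $a-b=(c_1-z_1)/r$. So $c_1$ is confined to an interval of length at most $2^{3-k}r$. The set of such $c$ has $\nu$-measure at most $2^{2-k}$. On $\mathcal E$, therefore,
$$\nu\{\Delta_D>4\gamma_k\}\le V_k+2^{2-k}.$$

Since $\Delta_D\le1\le4\gamma_K$, we have
$$\Delta_D\le4\gamma_1+\sum_{k=1}^{K-1}4\gamma_{k+1}\mathbb 1\{\Delta_D>4\gamma_k\}.$$
Together with (4), this yields
$$\mathrm E\Big[\mathbb 1_{\mathcal E}\int_B\Delta_D\,d\nu\Big]\le4\gamma_1+\sum_{k=1}^{K-1}4\gamma_{k+1}\big(\mathrm EV_k+2^{2-k}\big)=O\Big(\varepsilon\sum_{k\ge1}k2^{-k/4}\Big)=O(\varepsilon).$$

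Finally, $I_j$ is the sum over the centers of $(2r)^d\int_B\Delta_D\,d\nu$. There are $(N+1)^d$ centers, and $(N+1)^d(2r)^d=O(1)$. ∎

We now finish the proof. Put $\bar\varepsilon=(\log T/T)^{1/(d+3)}$. By Assumption 1,
$$f(c,x^*(c))-f(c,x)\le g(c,x)+(x^*(c)-x)_+.$$
Since $C_t$ is independent of $u_t$, the regret in period $t$ is the expectation of
$$\rho(u_t),\qquad\text{where }\ \rho(u)=\int\big[f(c,x^*(c))-f(c,u(c))\big]\,\mathsf P(C_1\in dc)\le1.$$
If $t$ lies in phase $j$, Lemma 6 gives $\rho(u_t)\le p_{\max}G(u_t)+\delta_j$ on $\mathcal E$.

The starting rule $u\equiv0$ has $G(u)=0$. By Lemma 7, $\mathrm E[\mathbb 1_{\mathcal E}G(u_t)]=O(\sum_j\varepsilon_j)=O(\bar\varepsilon)$ for every $t$. By (2), phase $j$ lasts $O(\bar\varepsilon^{-(d+2)}\delta_j^{-1/2}\log T)$ periods. With Lemma 5, we obtain
$$R_{f,\pi}(T)\le1+O(\bar\varepsilon T)+O\Big(\bar\varepsilon^{-(d+2)}\log T\sum_j\delta_j^{1/2}\Big)=O\Big(T^{\frac{d+2}{d+3}}(\log T)^{\frac1{d+3}}\Big).\qquad∎$$

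### A.2 Proof of Theorem 3

**The instances.** Contexts are uniform and the noise is $\mathcal N(0,1)$. Split $[0,1]^d$ into $M^d$ equal cells with midpoints $w_i$. Set
$$\eta=\frac{\min\{\ell,1\}}{8M},\qquad\psi_i(c)=\Big(\frac1{4M}-\|c-w_i\|\Big)_+.$$
For $\theta\in[-1,1]^{M^d}$, define
$$f_\theta(c,x)=\frac12+\sum_i\theta_i\min\{x,\eta,\psi_i(c)\},\qquad f_\theta^+(c,x)=f_\theta(c,x)+\frac12\Big(x-\frac12\Big)_+.$$
The supports of the $\psi_i$ are at least $1/(2M)$ apart, and $\eta\le1/8$. Hence both functions take values in $[0,1]$ and satisfy Assumption 1.

Each $f_\theta(c,\cdot)$ is monotone, so $f_\theta$ satisfies Assumption 3. Let $P$ be the union of the supports with $\theta_i>0$. The function $(\eta-\ell\,\mathrm{dist}(c,P))_+$, taken to be zero if $P$ is empty, is $\ell$-Lipschitz. It equals $\eta$ on $P$ and vanishes on the other supports, so it is optimal for $f_\theta$. This verifies Assumption 4.

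If all $\theta_i\ge0$, then $f_\theta^+$ is nondecreasing in $x$. It satisfies Assumptions 3 and 4 with $x^*\equiv1$, and each pull with $x\le1/2$ costs at least $1/4$.

The *core* of cell $i$ is $\{c:\|c-w_i\|\le1/(8M)\}$. It occupies a fraction $4^{-d}$ of the cell, and $\psi_i\ge\eta$ on it.

**A nonadaptive experiment.** Let $i(t)$ be the cell of $C_t$, and let $Y_t=\eta\theta_{i(t)}+\xi_t$. Here $\xi_t,\xi_t'$ denote independent standard Gaussians. Given $X_t$, put $s_t=\min\{X_t,\eta,\psi_{i(t)}(C_t)\}/\eta\in[0,1]$. Then
$$Z_t=\tfrac12+s_tY_t+\sqrt{1-s_t^2}\;\xi_t'$$
has the correct conditional law under $f_\theta$. Thus the run of any policy on $f_\theta$ can be generated from the pairs $(C_t,Y_t)$ and independent randomness, without knowing $\theta$.

**Two priors.** Let $m=\lceil\log T\rceil$, and let $J+m$ have the binomial distribution with parameters $2m$ and $1/2$. Both parities of $J$ have probability $1/2$. Let $\mu_0$ and $\mu_1$ be the laws of $(J^2-1)/m^2$ given that $J$ is odd and even, respectively.

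Then $\mu_0$ is supported on $[0,1]$ and $\mu_1$ on $[-1,1]$. Moreover,
$$\mu_1(\{-m^{-2}\})=2\binom{2m}{m}4^{-m}\ge m^{-1/2}.\tag{6}$$
The finite difference $\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}F(j)$ vanishes for every polynomial $F$ of degree less than $2m$. Hence $\mu_0$ and $\mu_1$ have the same moments of all orders below $m$.

Fix $\lambda\in[0,1]$ and let $\vartheta$ have either law. Relative to $\mathcal N(0,1)$, the variable $\lambda\vartheta+\xi$ has density
$$\mathrm E\,e^{\lambda\vartheta y-\lambda^2\vartheta^2/2}=\sum_{j\ge0}\frac{\lambda^j\,\mathrm E\vartheta^j}{j!}H_j(y).$$
The Hermite polynomials $H_j$ are orthogonal under $\mathcal N(0,1)$, with squared norms $j!$. By the Cauchy–Schwarz inequality, the total variation distance between the two mixtures is at most
$$\frac12\Big(\sum_{j\ge m}\frac4{j!}\Big)^{1/2}\le\sqrt{2/m!}.\tag{7}$$

**The priors are hard to distinguish.** Set
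$$M=\lceil4L\rceil\,\lceil T^{1/(d+3)}\rceil,\qquad n=\lfloor M^d\eta^{-2}/2\rfloor=\Theta\big(T^{\frac{d+2}{d+3}}\big).$$
For large $T$, we have $n\le T/2$. For $e\in\{0,1\}$, let $\mathsf P_e$ denote the law when the $\theta_i$ are i.i.d. from $\mu_e$ and the reward function is $f_\theta$.

Let $n_i$ be the number of visits to cell $i$ in the first $n$ periods. Its mean is at most $\eta^{-2}/2$, so $\mathsf P(n_i>\eta^{-2})\le e^{-\eta^{-2}/6}$.

Given the contexts, the $Y_t$ from different cells are independent. Within cell $i$, their normalized sum is sufficient for $\theta_i$ and has law $\mathcal N(\eta\sqrt{n_i}\,\theta_i,1)$. By (7), the laws of $(C_t,Y_t)_{t\le n}$ under the two priors are within total variation distance
$$M^d\Big(e^{-\eta^{-2}/6}+\sqrt{2/m!}\Big)=o(1),\tag{8}$$
because $m!$ grows faster than any power of $T$. The same bound holds for the first $n$ periods of the policy's run.

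**The regret.** Let $\tau$ be the first period with $X_t>1/2$.

Suppose first that $\mathsf P_0(\tau\le n)\le1/2$. The functions $f_\theta$ and $f_\theta^+$ agree for $x\le1/2$, so $\tau$ has the same law under both. The regret on $f_\theta^+$, averaged over the prior $\mu_0$, is then at least $n/8$. This proves the theorem in this case.

Otherwise, (8) gives $\mathsf P_1(\tau\le n)\ge1/2-o(1)$. Group the cells into cubical blocks of side $1/\lceil4L\rceil$. Let $F$ be the event that, in every block, at least a fraction $1/(2\sqrt m)$ of the cells have $\theta_i=-m^{-2}$. There are $O(1)$ blocks, each with at least $T^{d/(d+3)}$ cells. By (6) and the Chernoff bound, $\mathsf P_1(F)\to1$. Hence $\mathsf P_1(F\cap\{\tau\le n\})\ge1/4$ for large $T$.

On this event, Requirement 1 forces $X_t\ge1/4\ge\eta$ whenever $t>\tau$ and $C_t$ lies in the block of $C_\tau$. If $C_t$ also lies in the core of a negative cell, the period costs $\eta/m^2$. Later contexts are independent of $\theta$ and of the history through $\tau$. The regret on $f_\theta$, averaged over the prior $\mu_1$, is therefore at least
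$$\frac14\cdot\frac T2\cdot\lceil4L\rceil^{-d}\cdot\frac{4^{-d}}{2\sqrt m}\cdot\frac\eta{m^2}=\Omega\Big(T^{\frac{d+2}{d+3}}(\log T)^{-5/2}\Big).\qquad∎$$

### A.3 Proof of Corollary 4

**Upper bound.** Let $v_0\equiv0$. Pass $i=1,2,\dots$ runs Algorithm 1 from the rule $v_{i-1}$, with $\varepsilon_j=2^{-i}$ for all $j$. Even passes use the reflected arm $1-x$.

The pass ends on reaching the first $j$ with $\delta_j\le2^{-i}$, which takes $O(i)$ phases. Its output $v_i$ is the current $\max\{U,0\}$, reflected back if $i$ is even. By (2), the pass lasts $O(i\,2^{i(d+2)}\log T)$ periods. It also lasts $\Omega(2^i)$ periods, so there are $O(\log T)$ passes.

Lemma 5 applies to all passes together. Work on $\mathcal E$, and describe each pass in its own orientation. By Lemma 6, each pass ends with $x^*\le v_i\le u+2^{-i}$. The next pass therefore starts at or below its own optimal rule, with $G=0$.

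Lemma 7 now gives $\mathrm E[\mathbb 1_{\mathcal E}G(u)]=O(i2^{-i})$ throughout pass $i$. Since $g$ is $1$-Lipschitz in $x$ and $v_i\ge x^*$, every completed pass also has $\mathrm E[\mathbb 1_{\mathcal E}\rho(v_i)]=O(i2^{-i})$.

During pass $i$ we have $u\ge v_{i-1}$. Where $u\le x^*$, its loss is at most that of $v_{i-1}$, by quasiconcavity. Elsewhere its loss is $g$. Hence
$$\rho(u)\le\rho(v_{i-1})+p_{\max}G(u),$$
and each period of pass $i$ contributes $O(i2^{-i})$ to the regret on $\mathcal E$.

Take $I=\lceil\log_2T/(d+2)\rceil$. The passes $i\le I$ cost $O(I^22^{I(d+1)}\log T)$ in total. All later periods cost $O(I2^{-I}T)$, and $\mathcal E^c$ contributes at most $1$. The sum is $O(T^{(d+1)/(d+2)}\log^3T)$.

**Lower bound.** This is the usual hypercube argument [12]. Use $f_\theta$ from Appendix A.2, with $M=\lceil T^{1/(d+2)}\rceil$ and independent uniform signs $\theta_i$.

Suppose $C_t$ lies in the core of cell $i$, which has been visited $n_i$ times before. The losses of any arm under $\theta_i=1$ and $\theta_i=-1$ are nonnegative and sum to $\eta$. Condition on the contexts and the other signs. By the nonadaptive experiment, the two laws of $X_t$ are within total variation distance $\eta\sqrt{n_i}$. The average loss is thus at least $\frac\eta2(1-\eta\sqrt{n_i})$.

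Since $\mathrm E[\eta\sqrt{n_i}]\le\eta\sqrt{T/M^d}\le1/8$, the average regret is at least $\frac7{16}4^{-d}\eta T=\Omega(T^{(d+1)/(d+2)})$. ∎

### A.4 Proof of Proposition 1

Take uniform contexts and standard Gaussian noise.

(a) Let $x^*(c)=\min\{\ell c_1,1\}$ and $f(c,x)=1-|x-x^*(c)|/(1+\ell)$. Since $\ell>L$, there are $\zeta>0$ and sets $B^+,B^-$ of positive volume such that
$$x^*(c)-x^*(c')\ge L\|c-c'\|+2\zeta\qquad\text{for }c\in B^+,\ c'\in B^-.$$
Suppose some arrival in $B^+$ during the first half of the horizon receives at least its optimal arm minus $\zeta$. Then every arrival in $B^-$ during the second half overshoots by at least $\zeta$. Otherwise, every arrival in $B^+$ during the first half undershoots by at least $\zeta$. The smaller of these two arrival counts has expectation $\Omega(T)$.

(b) Use the context-free rewards $f_1(x)=\frac12(\frac14-|x-\frac14|)_+$ and $f_2(x)=f_1(x)+(\frac14-|x-\frac34|)_+$. The first period $\tau$ with $X_t>1/2$ has the same law under both.

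If $\mathsf P(\tau>T/2)\ge1/2$, the regret under $f_2$ is linear. Otherwise, with probability at least $1/2$, every context in the second half that lies within $1/(8L)$ of $C_\tau$ receives an arm of at least $3/8$. The regret under $f_1$ is then linear.

(c) If $X_t\le3/4$ almost surely for all $t$ under $f(x)=x$, the regret on this instance is at least $T/4$. Otherwise $\mathsf P(X_s>3/4)>0$ for some $s$. Gaussian laws are mutually absolutely continuous, so the same is true under $f(x)=\min\{x,1-x\}$. On that event, all later contexts within $1/(8L)$ of $C_s$ receive an arm of at least $5/8$, and the regret grows linearly. ∎

### A.5 The direct extension of Chen's algorithm

This baseline also applies when $\ell=L$. Start with $U\equiv1$. For $i=0,\dots,\lceil1/\varepsilon\rceil$, measure $u_i=\min\{i\varepsilon,U\}$ at precision $\varepsilon$. For every $c$ whose estimate is more than $2\varepsilon$ below an earlier one, replace $U$ by $\min\{U,\,u_i(c)+L\|\cdot-c\|\}$. Keep the last rule until the horizon ends.

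Each update preserves $U\ge u_i$, so the rules are nondecreasing. On the event that all measurements are accurate, each update also preserves $U\ge x^*$. The last rule is then at least $x^*$.

The arm at any context increases by at most $\varepsilon$ per step, so some measurement before an overshoot is within $\varepsilon$ of the peak value. The arm is therefore frozen once its overshoot loss exceeds $5\varepsilon$, and that loss never exceeds $6\varepsilon$. The regret is $O(\varepsilon^{-(d+3)}\log T+\varepsilon T)$, which is $\tilde O(T^{(d+3)/(d+4)})$ for $\varepsilon=T^{-1/(d+4)}$. ∎
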